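\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{\textbf{Minimax rates for association structure learning when lower-order effects are nonparametric}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multivariate categorical response regression, the log-probabilities decompose into main effects and interactions among the responses. We let a hierarchical family of effects, including the main effects, be unknown $\alpha$-H\"older functions of $p$ predictors, and ask how well the remaining, constant, effects can be learned. The predictor density is unknown and is only assumed to be bounded above and away from zero. For every $\alpha$, an effect can be estimated at the rate $n^{-1/2}$ if and only if $p\le 2r\alpha$, where $r$ is the least number of varying effects that cover it. For $\alpha\le1$, we determine the minimax exponent of every constant effect under every such structure. It is the value of an algebraic optimization problem over labelled trees. In particular, when $\alpha\le 1$ and all its lower-order effects vary, an interaction of order three or more has exponent $\min\{1/2,\ 4\alpha/(p+4\alpha),\ 10\alpha/(3p+4\alpha)\}$.
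\end{abstract}

\section{Introduction}
Let $Z=(Z_1,\dots,Z_q)$ be a categorical response with values in $\cJ=[J_1]\times\cdots\times[J_q]$, where each $J_l\ge2$. Let $X\in[0,1]^p$ be a predictor, and write $\pi_z(x)=\mathbb{P}(Z=z\mid X=x)$. Zhao, Molstad and Rothman \cite{ZMR} split $\log\pi(x)$ into orthogonal components, one for each set $k$ of responses. Which components vanish determines the association structure. They estimate the components under the assumption that all are linear in $x$. They also point out that a predictor may modify low-order effects and leave high-order effects unchanged, and they propose nonparametric dependence on $x$ as a direction for future work.

These two remarks lead to a basic question. If the predictors act on some effects in an unknown way, how weak an association among the responses can still be detected? The question matters because unmodelled variation in low-order effects imitates association of higher order.

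To see why the answer depends on the structure, take binary responses and let $\mu_l(x)=\E(Z_l\mid X=x)$. If two responses are independent given $X$, the product of the residuals $Z_l-\widehat\mu_l(X)$ has a bias that is a product of two estimation errors. For three mutually independent responses, the bias is a product of three errors. A three-way association may therefore be easier to learn than a two-way association. If the two-way effects also vary with $x$, however, an error in the effect $\{1,2\}$ combines with an error in the effect $\{3\}$, and the bias is again of second order. A second way to reduce bias is to compare subjects whose predictors nearly coincide, as in matched studies. Close matches are scarce, so this increases the variance. An optimal procedure has to combine the two devices.

We find the optimal combination. Assume that the varying effects are $\alpha$-H\"older and that the unknown predictor density is bounded above and away from zero. We prove three results.
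\begin{enumerate}
\item For every $\alpha>0$, a constant effect $k$ is estimable at the rate $n^{-1/2}$ exactly when $p\le2r\alpha$. Here $r$ is the least number of varying effects whose union contains $k$ (Theorem~\ref{thm:rootn}).
\item For $\alpha\le1$, we determine the minimax exponent of each constant effect under each hierarchical structure (Theorem~\ref{thm:main}). It does not depend on the numbers of categories, or on whether the other constant effects are known.
\item We evaluate the exponent in the principal cases, including some with $\alpha>1$ (Theorem~\ref{thm:explicit}). For $\alpha\le1$ two new features appear. The exponent depends on the parity of $r$. Also, an interaction of order three or more whose lower-order effects all vary has a second change of regime, at $p=12\alpha$.
\end{enumerate}
Table~\ref{tab} illustrates the results. For $\alpha>1$ and $p>2r\alpha$, our upper and lower bounds do not always agree; Section~\ref{sec:disc} says what is left open.

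\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Constant effect & Varying effects & Rate $n^{-1/2}$ iff & Exponent otherwise\\
\midrule
two-way & main & $p\le4$ & $4/(p+4)$\\
three-way & main & $p\le6$ & $5/(p+4)$\\
four-way & main & $p\le8$ & $8/(p+8)$\\
three-way & main and two-way & $p\le4$ & $\min\{4/(p+4),\,10/(3p+4)\}$\\
\bottomrule
\end{tabular}
\caption{Minimax exponents when the varying effects are Lipschitz.}\label{tab}
\end{table}

We use the following notation. Let $[m]=\{1,\dots,m\}$, let $\cR(H)$ be the column space of $H$, and let $\|\cdot\|$ be the Euclidean norm. Vectors in $\R^{\cJ}$ are identified with functions on $\cJ$. Put $\ab=\min(\alpha,1)$ and $\kappa=\lceil\alpha\rceil-1$. The H\"older norm of a function is the largest of the sup norms of its derivatives of order at most $\kappa$ and the $(\alpha-\kappa)$-H\"older constants of its derivatives of order $\kappa$. The table $\cJ$ and the dimension $p$ are fixed. Constants $C$ and those implicit in $O(\cdot)$ and $\asymp$ do not depend on $n$ or on the unknown parameters. All proofs are in the appendices.

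\section{Association structure learning with nonparametric effects}
\subsection{Overview}
An \emph{effect} is a subset $k\subset[q]$. As in \cite{ZMR}, let $H_k$ be the Kronecker product whose $l$th factor is an orthonormal basis of the contrasts in $\R^{J_l}$ if $l\in k$, and the normalized vector of ones otherwise. The spaces $\cR(H_k)$ form an orthogonal decomposition of $\R^{\cJ}$.

Fix a family $\cN$ of \emph{varying effects}. We require that $\cN$ contain every main effect $\{l\}$ and be hierarchical, meaning closed under taking subsets. The model is
\begin{equation}\label{eq:model}
\log\pi(x)=\sum_{a\in\cN}H_a\,\rho_a(x)+\sum_{k\notin\cN}H_k\,\beta_k ,
\end{equation}
where $\rho_\emptyset$ is determined by normalization. The $\beta_k$ are the \emph{constant effects}. Let $A(z)$ be the row indexed by $z$ of the matrix $[H_a]_{a\in\cN\setminus\{\emptyset\}}$, written as a column. The coordinates of $A$ and the constant function span the space $\mathcal A$ of sums of functions of the subvectors $z_a$, $a\in\cN$.

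\subsection{Covering numbers and matching patterns}
The \emph{covering number} $r(k)$ is the least number of members of $\cN$ whose union contains $k$. For $k\notin\cN$ we have $2\le r(k)\le|k|$. We write $r=r(k)$ and $r^\circ=2\lfloor r/2\rfloor$.

A \emph{matching pattern} $\cT$ is a rooted tree on $[m]$, for some $m\ge1$, with nonnegative labels on its edges. Let $i^-$ be the parent of $i$, let $t_i$ be the label of the edge from $i$ to $i^-$, and put $t_i=0$ at the root. We require $|t|=\sum_it_i\le1$. The pattern describes $m$ subjects such that $X_i$ is within about $n^{-(1+t_i)/p}$ of $X_{i^-}$. A sample contains about $n^{1-|t|}$ such sets.

To describe the bias of a matched set, define functions on $\cJ^m$ by
\[
S_i(z_1,\dots,z_m)=\sum_{l\text{ in the subtree rooted at }i}A(z_l),\qquad i\in[m].
\]
Give each coordinate of $S_i$ the weight $w_i=\alpha+\ab t_i$. The weight of a monomial in these coordinates is the sum of the weights of its factors. The weighted degree of a polynomial is the largest weight of its monomials. For $f\in\R^{\cJ}$ put $f^\oplus(z_1,\dots,z_m)=\sum_if(z_i)$.

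Let $D_k(\cT)$ be the least weighted degree of a polynomial in $S_1,\dots,S_m$ that equals $f^\oplus$ on $\cJ^m$ for some $f$ with $H_k^\top f\ne0$. This is the lowest order at which errors in the varying effects can imitate the effect $k$ on a matched set. Our central quantity is
\begin{equation}\label{eq:gamma}
\gamma_k=\sup_{\cT}\ \min\left\{\frac{D_k(\cT)}{p},\ \frac{1-|t|}{2}\right\}.
\end{equation}
The subspaces $\cR(H_k)$ are invariant under relabelling of categories. The next lemma uses this to show that each one has a single exponent.

\begin{lemma}[Invariance]\label{lem:inv}
Let $k\notin\cN$.
\begin{enumerate}
\item[(i)] For every $f\in\cR(H_k)$, the function $f^\oplus$ equals a polynomial of weighted degree at most $D_k(\cT)$.
\item[(ii)] $D_k(\cT)$ is unchanged if the responses outside $k$ are deleted, those in $k$ are made binary, and $\cN$ is replaced by $\{a\in\cN:a\subset k\}$.
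\end{enumerate}
\end{lemma}

Two structures will serve as running examples.

\begin{example}[Only main effects vary]\label{ex:main}
Suppose that no subset of $k$ with two or more elements belongs to $\cN$. Then $r=|k|$. This includes every constant two-way effect.
\end{example}

\begin{example}[Lower-order associations vary]\label{ex:sat}
Suppose that $k\notin\cN$ can be split into three nonempty parts so that the union of any two belongs to $\cN$. Then $r=2$. This holds whenever $|k|\ge3$ and all proper subsets of $k$ vary with the predictors.
\end{example}

\section{Matching-based association learning}\label{sec:est}
Fix $k\notin\cN$ and a pattern $\cT$. The estimator is a linear contrast of the logarithm of a weighted table of matched sets.

\subsection{Weights that remove the varying effects}
Let $z^b$ agree with $z$ on the coordinates in $b$ and equal $1$ elsewhere. Define
\[
(\Pi f)(z)=\sum_{a\in\cN}\sum_{b\subset a}(-1)^{|a\setminus b|}f(z^b).
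\]
By M\"obius inversion, $\Pi$ is a projection onto $\mathcal A$. Its matrix has integer entries and unit row sums. Let $e_0$ be its largest entry, and put $e(z,z')=e_0-\Pi(z,z')\ge0$. Each row of $e$ sums to $n_1=e_0|\cJ|-1$. The ideal weight for a response $z$ is the monomial $\prod_{z'}\pi_{z'}(x)^{e(z,z')}$, which is proportional to $\exp\{-(\Pi\log\pi(x))(z)\}$. We estimate each of its factors from separate observations.

Let $n_0=\binom{p+\kappa}{p}$. Fix $n_0$ small closed balls in $(0,1)^p$ such that interpolation by polynomials of degree at most $\kappa$ is uniquely solvable at any choice of one point from each ball. A \emph{pilot group} is a list of $n_0$ observations whose predictors lie in a common cube $Q$. Rescale the balls to $Q$. If the $l$th predictor lies in the $l$th ball for every $l$, let $V(\cdot,z)$ be the polynomial that interpolates the indicators that the responses equal $z$. Otherwise let $V=0$. From $n_1$ pilot groups, form
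\[
W(x,z)=\prod_{l=1}^{n_1}V_l\big(x,z^{(l)}\big),
\]
where the list $z^{(1)},\dots,z^{(n_1)}$ contains each $z'$ exactly $e(z,z')$ times.

\subsection{The estimator}
Put $n_2=m(1+n_0n_1)$, and divide $[0,1]^p$ into cubes of side $h=1/\lfloor(n/2n_2)^{1/p}\rfloor$. In each cube, group the observations, in the order of their indices, into blocks of size $n_2$, and discard the remainder. This gives at least $n/(2n_2)$ blocks.

In a block, call the first $m$ observations $(X_{(i)},Z_{(i)})$ and use the others to form $m$ weight functions $W_1,\dots,W_m$. The block is \emph{matched} if $\|X_{(i)}-X_{(i^-)}\|_\infty\le h\,n^{-t_i/p}$ for every non-root $i$. Define
\[
\widehat G(z_1,\dots,z_m)=\sum_{\text{matched blocks}}\ \prod_{i=1}^m\ind\{Z_{(i)}=z_i\}\,W_i(X_{(i)},z_i).
\]

Let $\mathcal F\subset\R^{\cJ^m}$ be the span of the monomials of weight less than $D_k(\cT)$. By the definition of $D_k$, if $f^\oplus\in\mathcal F$ then $H_k^\top f=0$. Hence there is a linear map $\Psi$ that vanishes on $\mathcal F$ and satisfies $\Psi f^\oplus=H_k^\top f$ for all $f\in\R^{\cJ}$. Our estimator is
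\begin{equation}\label{eq:est}
\widehat\beta_k=\Psi\log\widehat G,
\end{equation}
projected onto the ball of radius $L$ in Assumption~\ref{as:1} below. We set $\widehat\beta_k=0$ if some entry of $\widehat G$ is not positive. For $m=1$ we can take $\Psi=H_k^\top$, so that \eqref{eq:est} is the subspace decomposition of a single reweighted contingency table.

\section{Relation to existing work}
\subsection{Regression with several categorical responses}
The decomposition in \eqref{eq:model} is that of \cite{ZMR}, which builds on \cite{MR}. A related linear model is fitted by composite likelihood in \cite{Kim}. Smoothing splines for multivariate binary responses appear in \cite{Gao}. Doubly robust estimation of an odds ratio with unrestricted baseline distributions is studied in \cite{TRR}. These works do not give minimax rates in terms of the smoothness of the nuisance functions.

\subsection{Matching and higher-order orthogonality}
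Eliminating nuisance parameters within matched sets is classical \cite{MH,And}, and its algebra is that of Markov bases \cite{DS}. Estimating functions that are insensitive to nuisance parameters to a prescribed order are developed in \cite{WL,MSZ,BJW}. The contrast $\Psi$ is a multiscale version of both ideas. Estimating different factors from separate observations follows \cite{NR}.

\subsection{Minimax rates under rough designs}
The closest results concern functionals of second order. The exponent $4\alpha/(p+4\alpha)$ and the threshold $p=4\alpha$ are familiar from the work of Robins et al.\ \cite{R08,R09}, who also considered close pairs for variance estimation. Lower bounds that exploit the design density appear in \cite{SGWH,KBRW}. Aronow and Lopatto \cite{AL} determine, up to a subpolynomial factor, the rate for a constant conditional variance under a rough design. Hou and Li \cite{HL} study the role of design smoothness for treatment effects.

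Our exponent for a two-way effect is the categorical counterpart of the variance exponent, and we do not claim it as new. Two further ideas belong to that line of work: correcting close pairs by a local polynomial fit, and randomizing the design density together with the regression function. Moment matching under Poisson sampling is standard \cite{WY}. To our knowledge, the threshold $p=2r\alpha$ for $r>2$, the formula \eqref{eq:gamma} with its matching lower bound, the parity effect and the regime $p>12\alpha$ are new.

\section{Computation}
The table $\widehat G$ is obtained by sorting the data into cubes and making one pass through the blocks. The number $D_k(\cT)$ and the map $\Psi$ are found by linear algebra in $\R^{\cJ^m}$ and do not depend on the data. The supremum in \eqref{eq:gamma} can be computed to any accuracy.

\begin{lemma}[Finite approximation]\label{lem:fin}
Let $\gamma_{k,N}$ be the maximum in \eqref{eq:gamma} over the finitely many patterns whose edge labels are positive multiples of $1/N$. Then $\gamma_{k,N}\le\gamma_k\le(1+1/N)\gamma_{k,N}$.
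\end{lemma}

\section{Statistical properties}
We observe $n$ independent copies of $(X,Z)$ from \eqref{eq:model}. Fix $L>0$ and $c_0>1$.

\begin{assumption}[Effects]\label{as:1}
Each coordinate of $\rho_a$, $a\in\cN\setminus\{\emptyset\}$, has H\"older norm at most $L$, and $\|\beta_k\|\le L$ for all $k\notin\cN$.
\end{assumption}

\begin{assumption}[Predictors]\label{as:2}
The density of $X$ on $[0,1]^p$ takes values in $[1/c_0,c_0]$.
\end{assumption}

For $k\notin\cN$, let $R_n(k)=\inf\sup(\E\|\widetilde\beta_k-\beta_k\|^2)^{1/2}$. The infimum is over all estimators, and the supremum is over all distributions satisfying \eqref{eq:model} and the two assumptions.

\begin{theorem}[Root-$n$ threshold]\label{thm:rootn}
Let $\alpha>0$. If $p\le2r\alpha$, then $R_n(k)\asymp n^{-1/2}$, and \eqref{eq:est} with $m=1$ attains this rate. If $p>2r\alpha$, then
\[
R_n(k)\ge n^{-\gamma^+-o(1)},\qquad\text{where}\quad\gamma^+=\frac{r(\alpha+\ab)}{p+2r\ab}<\frac12 .
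\]
\end{theorem}

\begin{theorem}[Minimax exponent of every structure]\label{thm:main}
If $0<\alpha\le1$, then
\[
R_n(k)=n^{-\gamma_k+o(1)} .
\]
The inequality $R_n(k)\le n^{-\gamma_k+o(1)}$ holds for every $\alpha>0$.
\end{theorem}

Thus, for $\alpha\le1$, no procedure improves on matched sets by a power of $n$. The next theorem identifies the best matched sets in the principal cases.

\begin{theorem}[Explicit exponents]\label{thm:explicit}
Let $p>2r\alpha$, and put
\[
\gamma^\circ=\frac{r\alpha+r^\circ\ab}{p+2r^\circ\ab}.
\]
In each of the following cases, $n^{-\gamma-o(1)}\le R_n(k)\le Cn^{-\gamma}$.
\begin{enumerate}
\item[(i)] Suppose that $\alpha\le1$ or that $r$ is even. Suppose also that $\gamma^\circ\le(r+1)\alpha/p$ or that $k$ is as in Example~\ref{ex:main}. Then $\gamma=\gamma^\circ$, and matched pairs attain the upper bound.
\item[(ii)] Suppose that $\alpha\le1$ and that $k$ is as in Example~\ref{ex:sat}. Then
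\[
\gamma=\min\left\{\frac{4\alpha}{p+4\alpha},\ \frac{10\alpha}{3p+4\alpha}\right\}.
\]
Pairs attain the upper bound for $p\le12\alpha$, and triples attain it for $p>12\alpha$.
\end{enumerate}
\end{theorem}

Under the first condition in (i), the exponent just beyond the threshold depends on the structure only through $r$. Part (ii) shows that this fails further out. A log odds ratio and the interaction of Example~\ref{ex:sat} both have $r=2$, yet the latter is harder by a power of $n$ once $p>12\alpha$. The optimal triple consists of a very close pair and a third subject at an intermediate distance.

All the lower bounds are proved by testing arguments, and they hold even when the other constant effects are known. This settles the signal strength needed to learn the structure.

\begin{corollary}[Structure recovery]\label{cor}
Let $\alpha\le1$ and $\eps>0$. If every nonzero constant effect satisfies $\|\beta_k\|\ge n^{-\gamma_k+\eps}$, then thresholding \eqref{eq:est} recovers $\{k\notin\cN:\beta_k\ne0\}$ with probability tending to one, uniformly. Conversely, for each $k\notin\cN$, every test of $\beta_k=0$ against $\|\beta_k\|=n^{-\gamma_k-\eps}$ has worst-case error probabilities whose sum is at least $1-o(1)$.
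\end{corollary}

\section{Discussion}\label{sec:disc}
The difficulty of learning a constant association depends on how it can be assembled from the effects that the predictors modify. Three questions remain.

\subsection{Smoother effects beyond the threshold}
For $\alpha>1$ and $p>2r\alpha$, outside the cases of Theorem~\ref{thm:explicit}(i), we only place the exponent between $\gamma_k$ and $\gamma^+$. Nearly collinear predictors then impose relations among the varying effects that a tree of distances does not record. We do not expect \eqref{eq:gamma} to be sharp throughout this range.

\subsection{Smooth designs}
The lower bounds use predictor densities that vary on very small scales. Faster rates may be possible when the density is smooth or known.

\subsection{Constants and adaptation}
The estimator uses $\alpha$ and $\cN$, and its constants grow quickly with the table. It was designed to identify exponents. Practical use would call for better pilot weights and a data-driven choice of pattern. We also leave the factor $n^{o(1)}$ undetermined.

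\appendix
\section{The algebra of matching patterns}
For any numbers $b_1,\dots,b_m$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_ib_iA(z_i)=\sum_i(b_i-b_{i^-})S_i,
\end{equation}
where $b_{i^-}=0$ at the root. Taking $b$ to be an indicator yields the \emph{cut bound}: for $B\subset[m]$, the sum $\sum_{i\in B}A(z_i)$ is a linear combination of variables of weight at most $\alpha+\ab\,t(B)$. Here $t(B)$ is the largest label of an edge leaving $B$, or zero if there is none. Every function on $\cJ$ is a polynomial in $A$, so $D_k(\cT)$ is finite.

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
(i) Let $\mathcal V$ be the space of $f$ for which $f^\oplus$ has weighted degree at most $D_k(\cT)$. Permuting the categories of a response transforms $A$ linearly, so it preserves $\mathcal V$. The permutation matrices of order $J$ span all maps that act as a scalar on the constants and arbitrarily on the contrasts. Taking Kronecker products, $\mathcal V$ is preserved by $H_kBH_k^\top$ for every square matrix $B$. Since $\mathcal V$ contains an $f$ with $H_k^\top f\ne0$, it contains $\cR(H_k)$.

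(ii) Embed the binary table on $k$ in $\cJ$ by using categories $1$ and $2$ and fixing the other responses. Map $\cJ$ onto the binary table by recording whether $z_l=1$ for $l\in k$. Composition with either map turns the vector $A$ of one table into an affine function of the vector $A$ of the other. It therefore does not increase weighted degrees. The first map takes $\prod_{l\in k}(\ind\{z_l=1\}-\ind\{z_l=2\})\in\cR(H_k)$ to the top-order binary contrast. The second takes that contrast to a function $f$ with $H_k^\top f\ne0$. Now use (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fin}]
Round the labels of $\cT$ down to multiples of $1/N$, and delete the edges whose label becomes zero. Each component is a pattern with total label at most $|t|$. By the cut bound, a variable of weight $w$ in a component is a linear combination of variables of $\cT$ of weight at most $(1+1/N)w$. Add the components' representations of a fixed nonzero $f\in\cR(H_k)$. This shows that $D_k(\cT)$ is at most $1+1/N$ times the largest $D_k$ of a component.
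\end{proof}

\begin{lemma}\label{lem:D}
\begin{enumerate}
\item[(i)] If $m=1$, then $D_k=r\alpha$.
\item[(ii)] Every pattern has $D_k\le r\alpha+r^\circ\ab|t|$.
\item[(iii)] A pair with label $t$ has $D_k\ge\min\{r\alpha+r^\circ\ab t,\ (r+1)\alpha\}$. In Example~\ref{ex:main}, it has $D_k=r\alpha+r^\circ\ab t$.
\item[(iv)] In Example~\ref{ex:sat} with $\alpha\le1$, every pattern has $3D_k\le\alpha(8+2|t|)$.
\item[(v)] Let $\alpha\le1$ and $3<y<10/3$. The path with root $3$, parents $2^-=3$ and $1^-=2$, and labels $t_2=y-3$ and $t_1=y/2-1$ has $D_k\ge\alpha y$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:inv} we may take $\cJ=\{-1,1\}^k$. Up to scaling, $A$ has coordinates $A_a=\chi_a$ for $\emptyset\ne a\in\cN$, where $\chi_a$ is the product of the responses in $a$. Then $D_k$ is the least weighted degree of $\chi_k^\oplus$. Note that $\chi_a\chi_b=\chi_{a\triangle b}$.

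(i) A product of $j$ coordinates of $A$ is a character $\chi_a$ with $r(a)\le j$. Since $\cN$ is hierarchical, $k$ is a disjoint union of $r$ members of $\cN$. So $\chi_k=P(A)$ for a monomial $P$ of degree $r$, and no smaller degree suffices.

(ii) Let $m\ge2$. Let $\{i,i'\}$ be an edge with the largest label $t^*$, and let $t^{**}$ be the largest remaining label, or zero if there is none. Put $u=\{A(z_i)+A(z_{i'})\}/2$ and $v=\{A(z_i)-A(z_{i'})\}/2$. By the cut bound, $v$ has weight at most $\alpha+\ab t^*$, while $u$ and all other $A(z_l)$ have weight at most $\alpha+\ab t^{**}$. The polynomial $P(u+v)+P(u-v)$ is even in $v$, so its degree in $v$ is at most $r^\circ$. Therefore
\begin{equation}\label{eq:star}
D_k\le r\alpha+\ab\{r^\circ t^*+(r-r^\circ)t^{**}\}\le r\alpha+r^\circ\ab|t|.
\end{equation}

(iii) Here $S_1=A(z_1)+A(z_2)$ and $S_2=A(z_2)$. A monomial of weight below the stated minimum has degree at most $r$. If its degree is $r$, it has $d\ge r-r^\circ+1$ factors from $S_1$. Put $\varphi(j)=(-1)^j$ for even $r$, and $\varphi(j)=(-1)^jj$ for odd $r$. Define a linear functional $c$ on $\R^{\cJ^2}$ by
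\[
c\{\chi_a(z_1)\chi_b(z_2)\}=\varphi(r(b))\,\ind\{a\triangle b=k\}.
\]
On a monomial of degree at most $r$, the functional vanishes unless the symmetric difference of its indices is $k$. In that case the degree is $r$, and the symmetric difference of any $j$ of the indices has covering number exactly $j$. Otherwise $k$ could be covered by fewer than $r$ sets. The value of $c$ is then $\sum_j\binom dj\varphi(r-d+j)$, which is zero because $d\ge r-r^\circ+1$. On the other hand, $c(\chi_k^\oplus)=\varphi(0)+\varphi(r)\ne0$. This proves the first claim.

In Example~\ref{ex:main}, use $u=(z_1+z_2)/2$ and $v=(z_1-z_2)/2$, with weights $\alpha$ and $\alpha+\ab t$. Rewriting a polynomial in these variables does not increase its weighted degree. Under the uniform law, the pairs $(u_l,v_l)$ are independent and uniform on $\{(\pm1,0),(0,\pm1)\}$. Choose $b\subset k$ with $|b|=r^\circ$, and put $F=\prod_{l\in b}v_l\prod_{l\notin b}u_l$. Then $\E(F\chi_k^\oplus)=2\E F^2>0$. A monomial that is not orthogonal to $F$ must be divisible by $F$. Hence $D_k\ge r\alpha+r^\circ\ab t$, and (ii) gives equality.

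(iv) The case $m=1$ follows from (i). Otherwise keep the notation of (ii), and measure weights in units of $\alpha$. Let $a,b,e$ be the three parts of $k$. Put $B_0=\{i,i'\}$. Obtain $B_{j+1}$ from $B_j$ by adding the outer endpoint of an edge leaving $B_j$ with the largest label $y_j=t(B_j)$. If $B_j=[m]$, stop and set the remaining $y$'s to zero. The edges used are distinct, so $y_0+y_1+y_2\le|t|-t^*$. The sum $U_j=\sum_{l\in B_j}A(z_l)$ has weight at most $1+y_j$. Since $t^{**}\le1/2$, every quadratic polynomial in $U_0$ and the $A(z_l)$, $l\notin B_0$, has weighted degree at most $3$. Write $\equiv$ for equality modulo such polynomials.

For $l\notin B_0$ we have $\chi_k(z_l)\equiv0$. With $U=U_0$, direct expansion gives
\[
2\{\chi_k(z_i)+\chi_k(z_{i'})\}=U_aU_{b\cup e}+U_bU_{a\cup e}+U_eU_{a\cup b}-U_aU_bU_e .
\]
Let $[\cdot,\cdot,\cdot]$ be the symmetric trilinear form with $[U,U,U]=U_aU_bU_e$. Thus $\chi_k^\oplus\equiv-\frac12[U_0,U_0,U_0]$. Each increment $E_j=U_j-U_{j-1}$ equals a single $A(z_l)$, and $\chi_a\chi_b$, $\chi_a\chi_e$, $\chi_b\chi_e$ are coordinates of $A$. So $[E_j,E_j,Y]\equiv0$ for every linear combination $Y$ of the $U$'s. With $F=U_2-U_0$, it follows that
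\begin{align*}
[U_0,U_0,U_0]&\equiv[U_1,U_1,U_1]-3[U_1,U_1,E_1]\\
&\equiv[U_2,U_2,U_2]-3[U_2,U_2,F]+6[U_2,F,E_2].
\end{align*}
Use the first, second or third of these expressions according as the first minimum of $(y_0,y_1,y_2)$ is $y_0$, $y_1$ or $y_2$. Its weighted degree is at most $3+3y_0$, $3+y_0+2y_1$ or $3+y_0+y_1+y_2$, respectively. In all cases $D_k/\alpha\le3+|t|-t^*$. By \eqref{eq:star}, also $D_k/\alpha\le2+2t^*$. Add twice the first inequality to the second.

(v) The variables $S_1,S_2,S_3$ have weights $y/2$, $y-2$ and $1$ in units of $\alpha$. A monomial of weight below $y$ is therefore of degree at most one, or a quadratic with a factor from $S_2$ or $S_3$, or a cubic in $S_3$.

Call a set proper if it is neither $\emptyset$ nor $k$. Define $c$ on $\chi_{a_1}(z_1)\chi_{a_2}(z_2)\chi_{a_3}(z_3)$ to be zero unless $a_1\triangle a_2\triangle a_3=k$, in which case
\[
c=\begin{cases}
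1&\text{if }(a_1,a_2,a_3)=(k,\emptyset,\emptyset)\text{ or }(\emptyset,k,\emptyset),\\
-1&\text{if }a_1,a_2\text{ are proper and }a_3=\emptyset,\\
2/3&\text{if all three sets are proper},\\
0&\text{otherwise.}
\end{cases}
\]
Then $c$ vanishes in degree at most one. In degree two, $c\{\chi_a(z_i)\chi_b(z_j)\}=s_is_j\ind\{a\triangle b=k\}$ with $s=(1,-1,0)$. So $c$ vanishes on the listed quadratics. A cubic in $S_3$ has value zero unless its three indices have symmetric difference $k$. In that case their pairwise symmetric differences are proper. Grouping the $27$ terms by the number of subjects involved gives the value $2-6+6\cdot\frac23=0$. Since $c(\chi_k^\oplus)=2$, the claim follows.
\end{proof}

\section{The upper bound}
\begin{proposition}\label{prop:up}
For every $\alpha>0$ and every pattern $\cT$, the estimator \eqref{eq:est} satisfies
\[
\E\|\widehat\beta_k-\beta_k\|^2\le C\big(n^{-2D_k(\cT)/p}+n^{|t|-1}\big).
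\]
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Condition on the cube in which each predictor falls. The observations are then independent. Those in a cube $Q$ are identically distributed, with predictor density of order $h^{-p}$.

\emph{The weights.} A pilot group falls in the prescribed balls with a probability $\varsigma_Q$ bounded away from zero. Hence $\E V(x,z)=\varsigma_Q\bar\pi_z(x)$, where $\bar\pi_z$ is an average of polynomial interpolants of $\pi_z$. The $\pi_z$ have bounded H\"older norms and are bounded away from zero. The interpolation operators are uniformly bounded and reproduce Taylor polynomials of degree $\kappa$. So on $Q$ the difference $\bar\pi-\pi$ is $O(h^\alpha)$, and its $\ab$-H\"older constant is $O(h^{\alpha-\ab})$. The same bounds hold for $\log\pi-\log\bar\pi$.

The function $\vartheta=(I-\Pi)\log\pi(x)$ does not depend on $x$, and $H_k^\top\vartheta=\beta_k$. Independence of the pilot groups gives
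\begin{align*}
\pi_z(x)\,\E W(x,z)&=\varsigma_Q^{n_1}\prod_{z'}\bar\pi_{z'}(x)^{e_0}\cdot\exp\big[\vartheta(z)+\Pi\{\log\pi(x)-\log\bar\pi(x)\}(z)\big]\\
&=b(x)\exp\{\vartheta(z)+\Delta(x)^\top A(z)\}.
\end{align*}
Here $b(x)\asymp1$, $\|\Delta(x)\|\le Ch^\alpha$, and $\|\Delta(x)-\Delta(x')\|\le Ch^{\alpha-\ab}\|x-x'\|^{\ab}$ for $x,x'\in Q$.

\emph{Bias.} A block is matched with probability of order $n^{-|t|}$. On a matched block, \eqref{eq:parts} gives $\sum_i\Delta(X_{(i)})^\top A(z_i)=\sum_i\xi_i^\top S_i$ with $\|\xi_i\|\le Cn^{-w_i/p}$. Thus $G=\E\widehat G$ has the form
\[
G=\Gamma\,\exp(\vartheta^\oplus)\ \E^*\exp\Big(\sum_i\xi_i^\top S_i\Big),\qquad\Gamma\asymp n^{1-|t|}.
\]
The law $\E^*$ averages over blocks and matched predictors with weight $\prod_ib(X_{(i)})$. Neither it nor $\Gamma$ depends on $z_1,\dots,z_m$.

Expand the logarithm of the last factor in cumulants, up to a fixed order exceeding $D_k/\alpha$. The remainder is $O(n^{-D_k/p})$. The expansion is a polynomial in the $S_i$ whose coefficients are multiples of joint cumulants of the $\xi_i$. A monomial of weight $w$ therefore has coefficient $O(n^{-w/p})$. The map $\Psi$ annihilates the monomials with $w<D_k$, including the constants. Hence $\Psi\log G=\beta_k+O(n^{-D_k/p})$.

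\emph{Variance.} The blocks make independent bounded contributions, which vanish unless the block is matched. So each entry satisfies $\E(\widehat G/G-1)^2\le Cn^{|t|-1}$. If all the ratios $\widehat G/G$ are within $1/2$ of one, then $|\log\widehat G-\log G|\le2|\widehat G/G-1|$ entrywise. The complementary event has probability $O(n^{|t|-1})$, and the loss is bounded.
\end{proof}

\section{The lower bound}
\begin{proposition}\label{prop:low}
Put $\gamma=\gamma_k$ if $\alpha\le1$ and $\gamma=\gamma^+$ if $\alpha>1$, and suppose that $\gamma<1/2$. Let $\eps=1/N$ for an integer $N\ge2$, and let $0<\delta\le n^{-\gamma-2\eps}$. Fix the other constant effects at any admissible values. Then every test of $\beta_k=0$ against $\|\beta_k\|=\delta$ has worst-case error probabilities whose sum is at least $1-o(1)$.
\end{proposition}

Let $T=H_kv$ for a fixed unit vector $v$. We construct random perturbations of the predictor density and the varying effects that cancel the addition of $\delta T$ to $\log\pi$, except on rare clusters of observations. Constants may depend on $N$.

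\subsection{Clusters}
For $j\in[N]$, choose a power of two $h_j\asymp n^{-(1+j\eps)/p}$ and tile $\R^p$ by half-open dyadic cubes of side $h_j$. Write $x\sim_jx'$ if the level-$j$ cubes of $x$ and $x'$ coincide or touch. These relations are nested. The \emph{level} of a pair is the largest $j$ with $x\sim_jx'$, or zero if there is none.

Let $\omega=\{(x_i,z_i)\}$ be a finite configuration. Its \emph{clusters} are the connected components under $\sim_1$. In a cluster, label each pair of level $j\ge1$ by $j\eps$ and take a spanning tree with the largest total label $|t|$. The cluster is \emph{common} if $|t|<1-2\gamma$, and \emph{rare} otherwise. A common cluster has at most $N$ points, and all its pairs have level below $N$.

Let $\tau_i$ be the average of $T(z_l)$ over the cluster of $i$ if that cluster is common, and let $\tau_i=T(z_i)$ otherwise. For each level-1 cube $Q\subset[0,1]^p$, put
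\[
T_Q(\omega)=\sum_{i:\,x_i\in Q}\tau_i,\qquad\text{so that}\qquad\sum_QT_Q(\omega)=\sum_iT(z_i).
\]
Let $T_Q^{\rm c}$ be the part of $T_Q$ that comes from common clusters. Let $Q^+$ be the union of the level-1 cubes within $N$ steps of $Q$. Both $T_Q$ and $T_Q^{\rm c}$ depend only on the points in $Q^+$.

\subsection{Imitating the effect on common clusters}
Fix a small $\eps_0>0$. A \emph{multiplier} for $Q$ is a function
\[
f(x,z)=g(x)\exp\{\eta(x)^\top A(z)\}
\]
with values in $[1-\eps_0,1]$ that equals one for $x\notin Q^+$. The function $g$ need only be measurable. The coordinates of $\eta$ must be supported in $Q^+$ and have H\"older norm at most $\eps_0$. For a signed measure $\sigma$ on multipliers, put $\widehat\sigma(\omega)=\int\prod_if(x_i,z_i)\,\sigma(df)$.

\begin{lemma}\label{lem:sigma}
For large $n$, each $Q$ has a countably supported signed measure $\sigma_Q$ on multipliers with the following properties. Its total variation is at most $n^{\gamma+\eps}$, and $\widehat\sigma_Q(\emptyset)=0$. Moreover, $|\widehat\sigma_Q(\omega)-T^{\rm c}_Q(\omega)|\le1/n$ whenever $\omega$ has at most $4N$ points in $Q^+$.
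\end{lemma}

\begin{proof}
Fix $1\le m\le4N$. A \emph{simple term} is a function on $(Q^+\times\cJ)^m$ of the form
\begin{equation}\label{eq:simple}
\prod_{i=1}^mg_i(x_i)\prod_{l=1}^dY_l,\qquad Y_l=\sum_{i=1}^m\phi_l(x_i)A_{c_l}(z_i).
\end{equation}
Here $d\ge0$, $|g_i|\le1$, and $A_{c_l}$ is a coordinate of $A$. Each $\phi_l$ is supported in $Q^+$, has H\"older norm at most one, and satisfies $|\phi_l|\le h_1^\alpha$. A function has \emph{cost} at most $B$ if it is a countable linear combination of simple terms whose coefficients have absolute sum at most $B$. Cost bounds add under sums and multiply under products. In every expansion below, $d$ is bounded by a constant. We first show that $T_Q^{\rm c}$ has cost at most $n^{\gamma+\eps/2}(\log n)^{C}$.

\emph{Step 1: levels.} Index the level-$j$ cubes by $u\in\mathbb Z^p$, let $u(x)$ be the index of the cube containing $x$, and take independent random signs $\zeta_u$. Then $\ind\{u(x)+o=u(x')\}=\E\,\zeta_{u(x)+o}\zeta_{u(x')}$ has cost at most one for each offset $o$. The same holds for an offset in a single coordinate. So the indicator of any prescribed array of pairwise levels has bounded cost. There are boundedly many arrays. It therefore suffices to fix an array and a common cluster $B_0$ with a point in $Q$, and to represent $\sum_{i\in B_0}T(z_i)$ on that event.

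\emph{Step 2: bumps.} Let $\psi_u$ be a rescaled copy of a fixed smooth function, equal to one on the cube $u$ and supported in the interior of the union of the cubes that touch $u$. Summing over those $u$ for which this union lies in $Q^+$, put
\[
K_j(x',x)=\sum_u\ind\{u(x')=u\}\psi_u(x)=\E\Big[\sum_u\zeta_u\ind\{u(x')=u\}\cdot\sum_u\zeta_u\psi_u(x)\Big].
\]
For $i\in B_0$ we have $K_j(x_i,x_i)=1$, and $K_j(x_i,x)=0$ unless $x\sim_jx_i$. A nonempty product of boundedly many functions $\sum_u\zeta_u\psi_u$ has derivatives of order $s$ bounded by $C_sh_j^{-s}$. It is therefore $Ch_j^{-\alpha}$ times an admissible $\phi$.

\emph{Step 3: the case $\alpha\le1$.} The spanning tree of $B_0$, with any root, is a pattern $\cT$ with $(1-|t|)/2>\gamma_k$. By \eqref{eq:gamma}, $D_k(\cT)\le p\gamma$.

Let $B$ be the subtree rooted at $i$, and write $t_i=j\eps$. By maximality of the spanning tree, each pair with exactly one point in $B$ has level at most $j$. Hence
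\[
b(x)=1-\prod_{l\in B}\{1-K_{j+1}(x_l,x)\}
\]
equals one at the points of $B$ and zero at all the other points. So $S_i=\sum_{l=1}^mb(x_l)A(z_l)$. Expanding the product and using Step 2, each coordinate of $S_i$ has cost at most $Ch_{j+1}^{-\alpha}\le Cn^{(1+\eps)w_i/p}$. By Lemma~\ref{lem:inv}(i), $\sum_{i\in B_0}T(z_i)$ has cost at most $Cn^{(1+\eps)\gamma}\le Cn^{\gamma+\eps/2}$. The constants are uniform because only finitely many patterns occur.

\emph{Step 4: the case $\alpha>1$.} Let $i\ne l$ be points of $B_0$ whose pair has level $j\ge1$. Let $c$ be the first coordinate in which their level-$(j+1)$ indices differ by an integer $o$ with $|o|\ge2$. By Step 1, the indicator of each value of $c$ has bounded cost. We have $x_i^{(c)}-x_l^{(c)}=h_{j+1}(o+y_i-y_l)$, where $y_i\in[-1/2,1/2]$ is a function of $x_i$ alone, and likewise $y_l$. The geometric series shows that $1/(o+y_i-y_l)$ has cost at most $1/(|o|-1)$. Summing over $o$, the function $1/(x_i^{(c)}-x_l^{(c)})$ has cost at most $Ch_{j+1}^{-1}\log n$ on the event in question.

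With $c$ chosen in this way for each pair, put
\[
b_i(x)=K_1(x_i,x)\prod_{l\ne i:\ x_l\sim_1x_i}\frac{x^{(c)}-x_l^{(c)}}{x_i^{(c)}-x_l^{(c)}} .
\]
This equals one at $x_i$ and zero at all the other points, so $A(z_i)=\sum_lb_i(x_l)A(z_l)$. After centring at $Q$, each numerator is $h_1$ times the difference between an affine function of $x/h_1$ and a function of $x_l$, both bounded on $Q^+$. A factor of level $j$ thus contributes at most $C(h_1/h_{j+1})\log n\le Cn^{j\eps/p}\log n$ to the cost. The pairs containing $i$ can be extended to a spanning tree, so their labels sum to at most $|t|<1-2\gamma$. Each coordinate of $A(z_i)$ therefore has cost at most $h_1^{-\alpha}n^{(1-2\gamma)/p}(\log n)^C$.

The function $T$ is a polynomial of degree $r$ in $A$. Also $r(\alpha+1-2\gamma)/p=\gamma$, and $\gamma<1/2$ implies $r\alpha/p<1/2$. The claimed cost follows.

\emph{Step 5: from simple terms to multipliers.} The function $T_Q^{\rm c}$ and the $Y_l$ are symmetric in the $m$ points. So we may replace $\prod_ig_i(x_i)$ in \eqref{eq:simple} by its average over permutations. For a configuration with at most $4N$ points in $Q^+$, consider the polynomial
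\[
(s_0,\dots,s_m)\longmapsto\prod_{i:\,x_i\in Q^+}\Big\{s_0+\sum_{l=1}^ms_lg_l(x_i)\Big\}.
\]
Its coefficient of the monomial $s_1\cdots s_m$ is $m!$ times that average if there are exactly $m$ points, and zero otherwise. On polynomials of degree at most $4N$, this coefficient is a fixed linear combination of values at finitely many points of any given open set. Choose these points so close to $(1-\eps_0/2,0,\dots,0)$ that every factor in braces is within $\eps_0/4$ of $1-\eps_0/2$.

Next, for any integer $s\ge2$ there are finitely many nodes $y_\nu$, as close to zero as we wish, and coefficients $a_\nu$ such that $\sum_\nu a_\nu e^{y_\nu Y}=Y+O(|Y|^s)$ as $Y\to0$. Substitute this sum for each $Y_l$. Since $|Y_l|\le Ch_1^\alpha$, a large fixed $s$ makes the error $O(n^{-3})$ for each simple term.

After these two substitutions, each simple term is a linear combination, with bounded absolute sum, of products $\prod_if(x_i,z_i)$. For large $n$, each $f$ is a multiplier. The combination vanishes exactly on configurations with $m'\le4N$ points in $Q^+$ when $m'\ne m$. Summing over the simple terms and over $1\le m\le4N$ gives $\sigma_Q$.
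\end{proof}

\subsection{A path of priors}
Let $\pi^0$ be the response distribution with no varying effects, with $\beta_k=0$, and with the given values of the other constant effects. Write $\sigma_Q=\sigma_Q^+-\sigma_Q^-$. For $s\in[0,1]$ and independently for each $Q$, draw a Poisson process of multipliers with intensity $\delta\{(1-s)\sigma_Q^++s\sigma_Q^-\}$. Let $\Xi$ be the collection of all the multipliers drawn, and put
\[
\lambda(x,z)=2n\,\pi^0_z\,e^{s\delta T(z)}\prod_{f\in\Xi}f(x,z).
\]
Always $\lambda\le Cn$. Let $P_\lambda$ be the law of a Poisson process on $[0,1]^p\times\cJ$ with intensity $\lambda$. Let $\bar P_s$ be its average over $\Xi$.

\begin{lemma}\label{lem:tv}
The total variation distance between $\bar P_0$ and $\bar P_1$ is at most $C\delta n^\gamma$.
\end{lemma}

\begin{proof}
Fix $\lambda$, with total mass $\Lambda$. For a function $F$ of configurations that grows at most linearly in the number of points, define
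\[
\widetilde F(\omega)=e^{\Lambda}\sum_{j\ge0}\frac{(-1)^j}{j!}\int F(\omega\cup\{u_1,\dots,u_j\})\,\lambda(du_1)\cdots\lambda(du_j).
\]
Summing exponential series gives four facts.
\begin{enumerate}
\item[(a)] $\E_\lambda\widetilde F=F(\emptyset)$.
\item[(b)] If $F=\prod_if(x_i,z_i)$, then $\widetilde F=F\exp\{\int(1-f)\,d\lambda\}=dP_{\lambda f}/dP_\lambda$.
\item[(c)] If $F=\sum_iT(z_i)$, then $\widetilde F=F-\int T\,d\lambda$, which is the score in the direction $T$.
\item[(d)] If $F$ depends only on the points in a set, so does $\widetilde F$, and $\lambda$ may be restricted to that set in the definition.
\end{enumerate}
If $\Xi$ is a Poisson process whose finite intensity $\mu_s$ is affine in $s$, and $\Phi$ is bounded, then differentiating the Poisson series gives
\[
\frac{d}{ds}\E\Phi(\Xi)=\int\E\{\Phi(\Xi\cup\{f\})-\Phi(\Xi)\}\,\dot\mu_s(df).
\]
Here $\dot\mu_s=-\delta\sum_Q\sigma_Q$, which has total mass zero. Put $F_Q=T_Q-\widehat\sigma_Q$. By (b) and (c), every event $\mathcal E$ satisfies
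\begin{equation}\label{eq:deriv}
\frac{d}{ds}\bar P_s(\mathcal E)=\delta\,\E_\Xi\,\E_\lambda\Big[\ind_{\mathcal E}\sum_Q\widetilde F_Q\Big].
\end{equation}

Given $\lambda$, each $\widetilde F_Q$ has mean zero by (a). By (d), it is independent of all but boundedly many of the others. Let $\Lambda_Q\le Cn^{-\eps}$ be the mass of $\lambda$ over $Q^+$. Then $|\widetilde F_Q(\omega)|\le e^{2\Lambda_Q}\E|F_Q(\omega\cup\omega')|$, where $\omega'$ is an independent draw from $P_\lambda$. Jensen's inequality and superposition give
\begin{equation}\label{eq:var}
\E_\lambda\Big(\sum_Q\widetilde F_Q\Big)^2\le C\sum_Q\E_{2\lambda}F_Q^2 .
\end{equation}

We bound each summand by considering three events.
\begin{itemize}
\item If $Q^+$ has $m>4N$ points, then $|F_Q|\le C(n+m)$, because multipliers are at most one. This event contributes at most $Cn^2\Lambda_Q^{4N}\le Cn^{-2}$.
\item If $Q^+$ has at most $4N$ points and no point of $Q$ is in a rare cluster, then $|F_Q|\le1/n$.
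\item In the remaining case $|F_Q|\le C$. Some point of $Q$ then belongs to a tree with at most $N+1$ points and total label at least $1-2\gamma$. Indeed, take the spanning tree of its cluster, or a subtree with $N+1$ points if the cluster is larger. For a given shape and given levels $j_e$, the expected number of such trees is at most $Cnh_1^p\prod_e(nh_{j_e}^p)\le Ch_1^pn^{2\gamma}$.
\end{itemize}
There are $h_1^{-p}\le Cn^{3/2}$ cubes. So \eqref{eq:var} is at most $Cn^{2\gamma}$, uniformly in $\lambda$. Apply the Cauchy--Schwarz inequality in \eqref{eq:deriv} and integrate over $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
The number of multipliers drawn for a cube is Poisson with mean at most $n^{-\eps}$. It exceeds $2N$ with probability at most $n^{-2}$. So, with probability $1-o(1)$, no cube has more than $2N$. On this event at most $N'=2N(2N+1)^p$ multipliers act at any point. Their product lies in $[(1-\eps_0)^{N'},1]$, and the sum of their functions $\eta$ has H\"older norm at most $2N'\eps_0$.

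Choose $\eps_0$ small in terms of $N$, $p$, $L$ and $c_0$. On this event, for large $n$, the mass of $\lambda$ is at least $3n/2$, and the normalized intensity is a distribution satisfying \eqref{eq:model} and Assumptions~\ref{as:1}--\ref{as:2}. It has $\beta_k=s\delta v$ and the prescribed other constant effects.

Given $\lambda$ and the number of points, the points in random order are independent draws from this distribution. There are at least $n$ of them with probability $1-o(1)$. A test based on $n$ observations thus gives a test between $\bar P_0$ and $\bar P_1$, whose error probabilities exceed the worst-case ones by at most $o(1)$. Since $\delta n^\gamma\to0$, Lemma~\ref{lem:tv} completes the proof.
\end{proof}

\section{Proofs of the main results}
With $X$ uniform and no varying effects, changing $\beta_k$ by $\delta$ gives a Kullback--Leibler divergence of $O(n\delta^2)$ between the sample distributions. So $R_n(k)$ is always at least a constant multiple of $n^{-1/2}$, and no test has nontrivial power when $\delta=o(n^{-1/2})$. An estimator with risk $o(\delta)$ would give a consistent test. Since $N$ is arbitrary, Proposition~\ref{prop:low} gives $R_n(k)\ge n^{-\gamma-o(1)}$ for the $\gamma$ defined there.

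\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
The lower bounds follow from the preceding paragraph and Proposition~\ref{prop:low}. For the upper bound, apply Proposition~\ref{prop:up} to patterns that approach the supremum in \eqref{eq:gamma}. For recovery, take an estimator with risk $O(n^{-\gamma_k+\eps/4})$, threshold its norm at $n^{-\gamma_k+\eps/2}$, and use Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rootn}]
If $p\le2r\alpha$, use Proposition~\ref{prop:up} and Lemma~\ref{lem:D}(i). Let $p>2r\alpha$. For $\alpha>1$, use Proposition~\ref{prop:low}. For $\alpha\le1$, Lemma~\ref{lem:D}(ii) gives
\[
\gamma_k\le\max_{0\le t\le1}\min\left\{\frac{r\alpha+r^\circ\ab t}{p},\frac{1-t}2\right\}=\gamma^\circ\le\gamma^+,
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
(i) The last proof gives the lower bound, since $\gamma^\circ=\gamma^+$ for even $r$. The pair with label $t=1-2\gamma^\circ$ satisfies $r\alpha+r^\circ\ab t=p\gamma^\circ$. Lemma~\ref{lem:D}(iii) and Proposition~\ref{prop:up} give the upper bound.

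(ii) For $p\le12\alpha$, the minimum is $4\alpha/(p+4\alpha)\le3\alpha/p$, and (i) applies with $r=2$. Let $p>12\alpha$ and $\gamma=10\alpha/(3p+4\alpha)$. By Lemma~\ref{lem:D}(iv),
\[
\gamma_k\le\max_{0\le t\le1}\min\left\{\frac{\alpha(8+2t)}{3p},\frac{1-t}2\right\}=\gamma ,
\]
so Theorem~\ref{thm:main} gives the lower bound. The number $y=p\gamma/\alpha$ lies in $(3,10/3)$. The triple in Lemma~\ref{lem:D}(v) has $D_k\ge p\gamma$ and $|t|=3y/2-4=1-2\gamma$. Proposition~\ref{prop:up} gives the upper bound.
\end{proof}

\end{document}
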